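\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\def\A{\mathbf A}\def\B{\mathbf B}\def\D{\mathbf D}\def\H{\mathbf H}
\def\I{\mathbf I}\def\P{\mathbf P}\def\W{\mathbf W}\def\X{\mathbf X}
\def\Z{\mathbf Z}\def\C{\mathbb C}\def\R{\mathbb R}\def\E{\mathbb E}
\def\L{\mathcal L}
\def\a{\bm a}\def\b{\bm b}\def\e{\bm e}\def\g{\bm g}\def\h{\bm h}
\def\p{\bm p}\def\u{\bm u}\def\x{\bm x}\def\y{\bm y}

\begin{document}
\title{Uniform Sparse Recovery and Blind Demodulation\\ for Arbitrary Modulation Subspaces}
\author{Claude}
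\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal is built from $J$ of the $M$ atoms of a dictionary, and each atom is multiplied by its own unknown waveform from a known $K$-dimensional subspace. Xie, Wakin, and Tang showed that $\ell_{2,1}$ minimization recovers one fixed signal of this kind from $KJ$ times several logarithmic factors of measurements, with noise amplified by a factor of order $\sqrt J$ or more. We prove guarantees that need fewer measurements, hold for all signals at once, and amplify noise by a constant. The sample complexity is a sum of two terms. One involves the coherence of the subspace. The other involves its robustness to erasures, and only this one depends on $M$. For a generic subspace, order $KJ+J\log(eM/J)$ measurements suffice with a Gaussian dictionary. With a random Fourier dictionary, each term acquires one logarithm. For Gaussian dictionaries and $J\gtrsim\log(2K)$, we also prove a matching converse, valid for every subspace and every uniformly stable decoder.
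\end{abstract}

\section{Introduction}

\subsection{Overview}

In self-calibration, direction of arrival estimation, and single molecule imaging, the few active atoms of a signal reach the sensor distorted by unknown gains or filters \cite{ling,xwt}. Xie, Wakin, and Tang \cite{xwt} allowed a different distortion for every atom. They lifted the problem to the recovery of a column-sparse matrix and analyzed $\ell_{2,1}$ minimization through dual certificates.

Their guarantees describe the modulation subspace by its coherence alone, and they multiply the number $KJ$ of unknowns by the cost $\log M$ of locating an atom. We determine when this product is necessary. It is necessary for a low-pass subspace, while for most subspaces it can be replaced by a sum. Along the way we make the guarantees uniform over signals and remove the growth of the error with the sparsity.

\subsection{Setup and Notation}

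For $\X=[\x_1\ \cdots\ \x_M]\in\C^{K\times M}$, let $\|\X\|_{2,1}=\sum_j\|\x_j\|_2$, and let $\X_T$ keep the columns in $T$ and set the others to zero. The error of best $J$-column approximation is $\sigma_J(\X)=\min_{|T|=J}\|\X_{T^C}\|_{2,1}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and a subscript indicates dependence on a parameter.

\subsection{Problem Formulation}

We use the model of \cite{xwt}. The dictionary $\A\in\C^{N\times M}$ and the basis $\B\in\C^{N\times K}$ are known, and $\B^H\B=\I_K$. The $j$-th column of $\A$ is multiplied by $c_j\D_j$, where $\D_j=\diag(\B\h_j)$, $c_j\ge0$ and $\|\h_j\|_2=1$. The results are added. Write $\a_n^T$ and $\b_n^H$ for the $n$-th \emph{rows} of $\A$ and $\B$. With $\X_0=[c_1\h_1\ \cdots\ c_M\h_M]$, the observation is
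\begin{equation}\label{model}
\y=\L(\X_0)+\e,\qquad \L(\X)_n=\b_n^H\X\a_n,\qquad\|\e\|_2\le\eta .
\end{equation}
The estimate $\hat\X$ is any solution of
\begin{equation}\label{prog}
\operatorname*{minimize}_{\X\in\C^{K\times M}}\ \|\X\|_{2,1}\quad\text{subject to}\quad\|\y-\L(\X)\|_2\le\eta .
\end{equation}
Its columns give estimates of the $c_j\D_j$ with total squared Frobenius error $\|\hat\X-\X_0\|_F^2$.

A \emph{random Gaussian} dictionary has independent real standard normal entries. A \emph{random Fourier} dictionary has rows drawn independently and uniformly from the $M\times M$ DFT matrix with entries of modulus one. The coherence is $\mu_{\max}=\sqrt N\max_{n,k}|\B_{nk}|$.

\subsection{Main Contributions}

First, for both dictionaries we prove that \eqref{prog} recovers all column-sparse matrices simultaneously, with error $O(\eta)$. Up to constants, our conditions on $N$ are weaker than those of \cite{xwt} for every $\B$. Second, we identify the property of $\B$ that governs the dependence on $M$, namely the number of rows that can be erased from it. Third, we prove that the Gaussian condition is necessary for each individual $\B$ when $J\gtrsim\log(2K)$.

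\subsection{Related Work}

For a fixed $\X_0$ with $J$ nonzero columns, $N<M$, and failure probability $O(N^{1-\alpha})$, the main theorem of \cite{xwt} gives exact recovery when
\begin{align}
N&\ge C_\alpha\mu_{\max}^2KJ\,(\log(M-J)+\log N)\log^2N&&\text{(Gaussian)},\label{oldG}\\
N&\ge C_\alpha\mu_{\max}^2KJ\,(\log(M-J)+\log N)\log M&&\text{(Fourier)},\label{oldF}
\end{align}
where we have simplified the logarithms up to constants. Under slightly stronger conditions, its error bounds are of order $\sqrt J\,\eta$ and $\sqrt{J\log M}\,\eta$, respectively. That analysis builds on Ling and Strohmer \cite{ling}.

The best bounds we know of for the Gaussian model are the following two. When the rows of $\B$ have comparable norms, Flinth \cite{flinth} needs $N\gtrsim KJ\log(1+KJ)\log(KM/\epsilon)$ for failure probability $\epsilon$, and obtains error $O(\sigma_J(\X_0)+\sqrt J\eta)$. The later paper \cite{xwt2} needs $N\gtrsim\mu_{\max}^2KJ(\log(M-J)+\log^2N)$ for support recovery by the group lasso. All these results concern a fixed signal and contain the product $KJ\log M$.

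Uniform guarantees for related block diagonal operators have been derived from the restricted isometry property (RIP) \cite{eft,koep}. Section~\ref{sec:ex} shows that our Gaussian result extends to a range where the RIP fails. For ordinary $J$-sparse vectors and subsampled Fourier matrices, Burstein, Iosevich, and Krause \cite{bik} recently proved the RIP with order $J\log(2J)\log(eM/J)$ rows, improving \cite{hr}. A bound of that form for $KJ$-sparse vectors of length $KM$ would read $KJ\log(2KJ)\log(eM/J)$, which again contains the product.

We borrow several ideas. Our condition on $\B$ is a variant of the spread subspaces of \cite{glr} and the erasure-robust frames of \cite{fm}. Proposition~\ref{cone} is the robust width argument \cite{cm}. The Gaussian proof uses truncation in the spirit of the small-ball method \cite{km}, and a moment comparison in the style of Haagerup and Thorbj{\o}rnsen \cite{ht} and Buchholz \cite{buch}. The Fourier proof takes from \cite{bik} the use of one entropic descent across all amplitude levels, with its corrections counted on a double sample. Bounding covering numbers by such corrections appears earlier in \cite{zhang}. The new ingredients there are a preliminary descent, which encodes the rows of $\B$ that matter at each level, and the potential \eqref{pot}, which separates the cost of the support from that of the waveforms.

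Section~\ref{sec:main} states the results, and Sections~\ref{sec:p1} and~\ref{sec:p2} prove them. Section~\ref{sec:ex} evaluates them for specific subspaces, and Section~\ref{sec:con} concludes.

\section{Main Results}\label{sec:main}

We ask that $\B$ remain well conditioned after its heavy rows, and any $N/\lambda$ further rows, are deleted.

\begin{Definition}
Let $\mu\in(0,\infty]$, $\lambda\ge1$, $\kappa\in(0,1]$, and $\Omega=\{n:\|\b_n\|_2^2\le\mu^2K/N\}$. We call $\B$ \emph{$(\mu,\lambda,\kappa)$-spread} if
\begin{equation}\label{spread}
\sum_{n\in\Omega\setminus S}\b_n\b_n^H\succeq\kappa\I_K\qquad\text{whenever }|S|\le N/\lambda .
\end{equation}
\end{Definition}

\begin{Theorem}[Uniform recovery]\label{main}
Let $\B$ be $(\mu,\lambda,\kappa)$-spread, $1\le J\le M$, and $0<\epsilon<1$. With probability at least $1-\epsilon$, simultaneously for all $\X_0\in\C^{K\times M}$, $\eta\ge0$ and $\|\e\|_2\le\eta$, every solution of \eqref{prog} satisfies
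\begin{equation}\label{err}
\|\hat\X-\X_0\|_F\le\max\Big\{\frac{\sigma_J(\X_0)}{\sqrt J},\ \frac{128\,\eta}{\sqrt\kappa}\Big\}
\end{equation}
\begin{itemize}
\item if $\A$ is a random Gaussian dictionary and
\begin{equation}\label{newG}
N\ge C_\kappa\Big[K\min\{\mu^2(J+\log K),\,\lambda J\}+\lambda\Big(J\log\frac{eM}J+\log\frac1\epsilon\Big)\Big];
\end{equation}
\item if $\A$ is a random Fourier dictionary and
\begin{equation}\label{newF}
N\ge C_\kappa\Big[\mu^2KJ\log(2N)+\lambda J\Big(\log(2J)\log\frac{eM}J+\log\frac1\epsilon\Big)\Big].
\end{equation}
\end{itemize}
In particular, when $\eta=0$, every $\X_0$ with at most $J$ nonzero columns is recovered exactly.
\end{Theorem}

Spreadness is not an additional assumption. Since $\|\b_n\|_2^2\le\mu_{\max}^2K/N$ and $\sum_n\b_n\b_n^H=\I_K$, every $\B$ is $(\mu_{\max},2\mu_{\max}^2K,\frac12)$-spread. Taking $\epsilon=N^{1-\alpha}$ gives a direct comparison with \eqref{oldG} and \eqref{oldF}.

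\begin{Corollary}\label{cor}
For every $\B$ and $\alpha>1$, the uniform bound \eqref{err} holds with $\kappa=\frac12$ and probability at least $1-N^{1-\alpha}$
\begin{itemize}
\item if $\A$ is Gaussian and $N\ge C_\alpha\mu_{\max}^2K\,\big(J\log(eM/J)+\log N\big)$;
\item if $\A$ is Fourier and $N\ge C_\alpha\mu_{\max}^2KJ\,\big(\log(2J)\log(eM/J)+\log N\big)$.
\end{itemize}
\end{Corollary}

For a typical subspace, $\mu$ and $\lambda$ are absolute constants (Section~\ref{sec:ex}), and then $K$ no longer multiplies $\log(eM/J)$. The second theorem shows that $\mu$ and $\lambda$ are the right parameters.

\begin{Theorem}[Converse]\label{conv}
Let $\B$ be arbitrary, $\tau\ge1$, $\kappa=1/(64\tau^2)$, and $C\tau^2\le J\le M/2$. Suppose that, with probability at least $\frac12$ over $\A$, there is a map $\Delta$ with
\begin{equation}\label{dec}
\|\Delta(\L(\X_0)+\e,\eta)-\X_0\|_F\le\tau\big(\sigma_J(\X_0)/\sqrt J+\eta\big)
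\end{equation}
for all $\X_0$, $\eta\ge0$ and $\|\e\|_2\le\eta$.
\begin{itemize}
\item If $\A$ is Gaussian, then $\B$ is $(\mu,\lambda,\kappa)$-spread for some $\mu,\lambda$ with
\[
N\ge c\,\tau^{-2}\big[\mu^2KJ+\lambda J\log(eM/J)\big].
\]
\item If $\A$ is Fourier, then $\B$ is $(\infty,\lambda,\kappa)$-spread for some $\lambda$ with
\[
N\ge c\,\tau^{-2}\big[KJ+\lambda J\log(eM/J)\big].
\]
\end{itemize}
\end{Theorem}

Fix $\tau$ and $\epsilon$, and let $J\ge\log K$ lie in the range of Theorem~\ref{conv}. The two Gaussian conditions then agree up to constant factors, subspace by subspace. The converse concerns stable recovery in the sense of \eqref{dec}, not noiseless identifiability.

We do not claim that the logarithms in \eqref{newF} are optimal for the DFT. Its proof uses only that the rows are independent and finitely valued, with $\|\a_n\|_\infty\le1$ and $\E\a_n\a_n^H=\I_M$. It therefore covers Walsh--Hadamard dictionaries, for which a factor $\log J$ is known to be needed already when $K=1$ \cite{blasiok}.

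\section{Proof of Theorem \ref{main}}\label{sec:p1}

Throughout this section,
\[
\nu=\frac{\mu^2K}N,\qquad r=\frac N\lambda,\qquad s=\min\{16J,M\},\qquad
\mathcal C=\{\X:\|\X\|_F=1,\ \|\X\|_{2,1}\le\sqrt s\}.
\]
For both dictionaries, $\E|\b_n^H\X\a_n|^2=\|\X^H\b_n\|_2^2$. If $\|\X\|_F=1$, then
\begin{equation}\label{energy}
\sum_{n=1}^N\|\X^H\b_n\|_2^2=1,\qquad\sum_{n\in\Omega\setminus S}\|\X^H\b_n\|_2^2\ge\kappa\quad\text{for }|S|\le r .
\end{equation}

\subsection{A Sufficient Condition for Uniform Recovery}

\begin{Proposition}\label{cone}
The bound \eqref{err} holds for all $\X_0,\eta,\e$ provided that
\begin{equation}\label{goal}
\|\L(\X)\|_2\ge\sqrt\kappa/64\qquad\text{for all }\X\in\mathcal C .
\end{equation}
\end{Proposition}

\begin{proof}
Assume $\H=\hat\X-\X_0\neq0$, and let $T$ attain $\sigma_J(\X_0)$. From $\|\hat\X\|_{2,1}\le\|\X_0\|_{2,1}$ we get $\|\H_{T^C}\|_{2,1}\le\|\H_T\|_{2,1}+2\sigma_J(\X_0)$. Hence $\|\H\|_{2,1}\le2\sqrt J\|\H\|_F+2\sigma_J(\X_0)$. If $\|\H\|_{2,1}>4\sqrt J\|\H\|_F$, this gives $\|\H\|_F\le\sigma_J(\X_0)/\sqrt J$. Otherwise $\H/\|\H\|_F\in\mathcal C$, since $\|\H\|_{2,1}\le\sqrt M\|\H\|_F$ always holds. Then \eqref{goal} and $\|\L(\H)\|_2\le2\eta$ give $\|\H\|_F\le128\eta/\sqrt\kappa$.
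\end{proof}

\subsection{Bounding the Isometry Constant on One Support}

The matrix Bernstein inequality multiplies the support size $m$ by a logarithm. The following comparison with a Wishart matrix makes the logarithm additive.

\begin{Lemma}\label{wish}
Let $\P_n$, $n\in\Omega$, be positive semidefinite $K\times K$ matrices with $\sum_n\P_n\preceq\I_K$ and $\|\P_n\|\le\nu$. Let $\g_n\in\R^m$ be independent standard Gaussian vectors, and put $\Z=\sum_{n\in\Omega}(\g_n\g_n^T-\I_m)\otimes\P_n$. If $\nu(m+\log K)\le1$, then
\[
\E\|\Z\|\le C\sqrt{\nu(m+\log K)} .
\]
\end{Lemma}

\begin{proof}
Let $q=\lfloor1/\nu\rfloor\ge1/(2\nu)$ and $\Z_0=q^{-1}\sum_{n=1}^q(\g_n\g_n^T-\I_m)$. We show that
\begin{equation}\label{mom}
\E\tr\Z^d\le K\,\E\tr\Z_0^d\qquad\text{for even }d .
\end{equation}
By Wick's formula, $\E\tr\prod_{i=1}^d(\g_{n_i}\g_{n_i}^T-\I_m)$ is a sum over those pairings $\pi$ of the $2d$ Gaussian factors that never pair the two factors at the same position $i$. Such a pairing links the positions into $b(\pi)$ connected blocks, each of size at least two. It contributes a number $\gamma(\pi)\ge0$, depending only on $\pi$ and $m$, if $(n_i)$ is constant on every block, and zero otherwise. Thus
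\[
\E\tr\Z^d=\sum_\pi\gamma(\pi)\tr\mathbf S_\pi,\qquad
\mathbf S_\pi=\sum_{(n_i)\text{ constant on blocks}}\P_{n_1}\cdots\P_{n_d}.
\]
In the same way, $\E\tr\Z_0^d=\sum_\pi\gamma(\pi)q^{b(\pi)-d}$. It suffices to prove $\|\mathbf S_\pi\|\le q^{b(\pi)-d}$.

Give each block its own auxiliary space with orthonormal basis $\bm f_0$ and $\bm f_n$, $n\in\Omega$. To the first, an intermediate, and the last position of the block assign, respectively,
\[
\sum_n\P_n\otimes\bm f_0\bm f_n^T,\qquad\sum_n\P_n\otimes\bm f_n\bm f_n^T,\qquad\sum_n\P_n\otimes\bm f_n\bm f_0^T,
\]
acting as the identity on the other auxiliary spaces. The product of these $d$ operators, in the order of the positions, is $\mathbf S_\pi\otimes(\bm f_0\bm f_0^T)^{\otimes b(\pi)}$. Since $\|\P_n\|\le q^{-1}$ and $\sum_n\P_n^2\preceq q^{-1}\I_K$, the three operators have norms at most $q^{-1/2}$, $q^{-1}$ and $q^{-1/2}$. A block of size $k$ therefore contributes at most $q^{1-k}$, which proves \eqref{mom}.

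The standard covariance estimate \cite[Ch.~4]{ver} says that $\|\Z_0\|\le C(\sqrt{(m+t)/q}+(m+t)/q)$ with probability at least $1-2e^{-t}$. Integrating this and using \eqref{mom},
\[
\E\|\Z\|\le(Km)^{1/d}(\E\|\Z_0\|^d)^{1/d}\le C(Km)^{1/d}\Big(\sqrt{\tfrac{m+d}q}+\tfrac{m+d}q\Big).
\]
Take $d=2\lceil\log(2Km)\rceil\le C(m+\log K)$.
\end{proof}

\subsection{Concentration in a Capped Norm for the Gaussian Case}

The Euclidean norm of $\L(\X)$ does not concentrate well enough for a union bound over supports. We use instead the seminorm
\[
\|\y\|_{(r)}=\max\Big\{\Big|\sum_{n\in\Omega}\bar w_ny_n\Big|:\ \|\bm w\|_2\le1,\ \|\bm w\|_\infty\le r^{-1/2}\Big\}\le\|\y\|_2 .
\]

\begin{Lemma}\label{capped}
Let $\A$ be Gaussian and $|T|=m$. Assume that $\nu(m+\log K)\le c\kappa^2$ or $r\ge C_\kappa Km$. With probability at least $1-2e^{-c\kappa r}$, every $\X$ supported on $T$ satisfies
\begin{equation}\label{two}
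\tfrac{\sqrt\kappa}{32}\|\X\|_F\le\|\L(\X)\|_{(r)}\le2\|\X\|_F .
\end{equation}
\end{Lemma}

\begin{proof}
Let $\mathcal S$ be the set of matrices supported on $T$ with $\|\X\|_F=1$. For $\X\in\mathcal S$, write $y_n=\L(\X)_n$ and
\[
\psi(\X)=\sum_{n\in\Omega}\min\{|y_n|^2,\kappa/r\}.
\]
One of $\re y_n,\im y_n$ is a centered Gaussian with variance at least $\frac12\|\X^H\b_n\|_2^2$. So $|y_n|^2\ge\frac12\|\X^H\b_n\|_2^2$ with probability at least $\frac14$, and
\begin{equation}\label{mean}
\E\psi(\X)\ge\frac18\sum_{n\in\Omega}\min\{\|\X^H\b_n\|_2^2,\kappa/r\}\ge\frac\kappa8 .
\end{equation}
The last step is immediate if more than $r$ terms equal $\kappa/r$, and follows from \eqref{energy} otherwise. Next, choose $w_n$ with the phase of $y_n$ and modulus $\min\{|y_n|,\sqrt{\kappa/r}\}/(4\sqrt{\psi(\X)})$. This shows that
\begin{equation}\label{imp}
\psi(\X)\ge\kappa/16\quad\Longrightarrow\quad\|\L(\X)\|_{(r)}\ge\tfrac14\sqrt{\psi(\X)}\ge\sqrt\kappa/16 .
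\end{equation}

Call $\mathcal U\subseteq\mathcal S$ \emph{good} if each of the events $\inf_{\mathcal U}\psi\ge\kappa/16$ and $\sup_{\mathcal U}\sum_{n\in\Omega}|y_n|^2\le2$ has probability at least $\frac12$. Replacing $\A$ by $\A'$ changes $\|\L(\X)\|_{(r)}$ by at most
\[
r^{-1/2}\sum_n\|\X^H\b_n\|_2\|\a_n-\a_n'\|_2\le r^{-1/2}\|\A-\A'\|_F .
\]
The infimum and supremum of $\|\L(\X)\|_{(r)}$ over $\mathcal U$ are thus $r^{-1/2}$-Lipschitz in $\A$. By Gaussian concentration \cite{lt}, each deviates from its median by more than $t$ in a given direction with probability at most $e^{-rt^2/2}$. Take $t=\sqrt\kappa/64$ and use \eqref{imp}. For a good set, with probability at least $1-2e^{-\kappa r/8192}$,
\begin{equation}\label{good}
3\sqrt\kappa/64\le\|\L(\X)\|_{(r)}\le3/2\qquad\text{for all }\X\in\mathcal U .
\end{equation}

\emph{Case 1: $\nu(m+\log K)\le c\kappa^2$.} Let $\P_n=\b_n\b_n^H$, and let $\g_n$ be the restriction of $\a_n$ to $T$. Then $|y_n|^2$ is the quadratic form of $\g_n\g_n^T\otimes\P_n$ at the stacked columns of $\X$ in $T$. Let $\xi_n$ be independent random signs. Symmetrization and the contraction principle \cite{lt}, for the $1$-Lipschitz map $x\mapsto\min\{x,\kappa/r\}$, give
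\[
\E\sup_{\mathcal S}(\E\psi-\psi)\le2\,\E\Big\|\sum_{n\in\Omega}\xi_n\g_n\g_n^T\otimes\P_n\Big\|
\le4\,\E\|\Z\|+2\,\E\Big\|\sum_{n\in\Omega}\xi_n\P_n\Big\| .
\]
The last expectation is at most $(2\|\sum_{n\in\Omega}\P_n^2\|\log(2K))^{1/2}\le\sqrt{2\nu\log(2K)}$ \cite[Ch.~4]{tropp}. By Lemma~\ref{wish}, the right side is at most $\kappa/32$ when $c$ is small. Also $\sum_{n\in\Omega}|y_n|^2\le1+\|\Z\|$. Markov's inequality and \eqref{mean} show that $\mathcal S$ is good, so \eqref{good} gives \eqref{two}.

\emph{Case 2: $r\ge C_\kappa Km$.} For fixed $\X$, the variance of $\psi$ is at most $(\kappa/r)\E\psi$. Chebyshev's inequality gives $\Pr(\psi<\kappa/16)\le32/r\le\frac12$. Since $\E\sum_n|y_n|^2=1$, every singleton is good. Apply \eqref{good} to each point of a $\delta$-net of $\mathcal S$, where $\delta=\sqrt\kappa/128$. The net has at most $(3/\delta)^{2Km}$ points, so the failure probability is at most $2e^{-c\kappa r}$. On all of $\mathcal S$, the seminorm is then at most $\frac32(1-\delta)^{-1}\le2$ and at least $3\sqrt\kappa/64-2\delta=\sqrt\kappa/32$.
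\end{proof}

\subsection{Proof of Theorem \ref{main} for a Random Gaussian Dictionary}

Put $m=\min\{M,\lceil192^2s/\kappa\rceil\}$, so that $J\le m\le C_\kappa J$. Condition \eqref{newG} implies one of the two hypotheses of Lemma~\ref{capped}. It also implies $2(eM/m)^me^{-c\kappa r}\le\epsilon$. With probability at least $1-\epsilon$, therefore, \eqref{two} holds on every support of size $m$.

Given $\X\in\mathcal C$, sort its columns by decreasing norm and split them into consecutive groups $T_0,T_1,\dots$ of size $m$, the last possibly smaller. Then $\|\X_{T_i}\|_F\le\|\X_{T_{i-1}}\|_{2,1}/\sqrt m$. Hence $t=\sum_{i\ge1}\|\X_{T_i}\|_F$ is at most $\sqrt\kappa/192$; it is zero if $m=M$. Consequently,
\[
\|\L(\X)\|_2\ge\|\L(\X)\|_{(r)}\ge\tfrac{\sqrt\kappa}{32}(1-t)-2t\ge\tfrac{\sqrt\kappa}{64},
\]
and Proposition~\ref{cone} applies. \qed

\subsection{Constructing Short Descriptions for the Fourier Case}

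We will describe the level sets of the measurements of every $\X\in\mathcal C$ by short lists of corrections. The next lemma is a form, for general potentials, of the multilevel descent in \cite{bik}.

\begin{Lemma}\label{desc}
Let $\mathcal D$ be a nonempty compact convex set in a finite-dimensional real space, and let $\Psi:\mathcal D\to[0,\infty)$ be continuous. For every linear functional $\Theta$, fix a maximizer $z(\Theta)$ of $\Theta-\Psi$ on $\mathcal D$. For $k\ge0$, let $t_k>0$, and let $\Lambda_k=-\Lambda_k$ be a finite family of linear functionals $\ell$ for which $\Psi-\ell^2/2$ is convex. Then for every $z^*\in\mathcal D$ there are finite multisets $E_k$ of members of $\Lambda_k$ such that
\[
\sum_{k\ge0}t_k^2|E_k|\le2\Psi(z^*),
\]
and $z_k=z\big(\sum_{i\le k}t_i\sum_{\ell\in E_i}\ell\big)$ satisfies $|\ell(z_k-z^*)|\le t_k$ for all $\ell\in\Lambda_k$.
\end{Lemma}

\begin{proof}
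Let $\Psi^*(\Theta)=\max_{\mathcal D}(\Theta-\Psi)$ and $\bar z=z(\Theta)$. The function $\Psi-\Theta-\frac12\ell(\cdot-\bar z)^2$ is convex. Its directional derivatives at $\bar z$ into $\mathcal D$ equal those of $\Psi-\Theta$, which are nonnegative. It is thus minimized at $\bar z$, that is, $\Theta(z)-\Psi(z)\le\Psi^*(\Theta)-\frac12\ell(z-\bar z)^2$. Adding $t\ell(z)$ and maximizing gives
\[
\Psi^*(\Theta+t\ell)\le\Psi^*(\Theta)+t\ell(\bar z)+t^2/2 .
\]
Start from $\Theta=0$ and treat $k=0,1,\dots$ in turn. While some $\ell\in\Lambda_k$ has $\ell(z^*-z(\Theta))>t_k$, add $\ell$ to $E_k$ and add $t_k\ell$ to $\Theta$. Each such step lowers $\Psi^*(\Theta)-\Theta(z^*)+\Psi(z^*)$ by at least $t_k^2/2$. This quantity is nonnegative and is initially at most $\Psi(z^*)$. So every level terminates, and both claims follow.
\end{proof}

From now on, $t_k=2^{-k}\sqrt{32s/r}$. We use the elementary bounds
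\begin{equation}\label{geo}
\sum_{k:\,t_k<x}t_k^2\le\tfrac43x^2\quad(x\ge0),\qquad
\sum_{k:\,3t_k<x}t_k^2\ge\tfrac1{36}x^2\quad(0\le x\le3t_0).
\end{equation}

\emph{Step 1: weights on the columns.} For $\X\in\mathcal C$, define the probability vector
\[
p_j=\frac{\|\x_j\|_2}{2\sqrt s}+\frac1M\Big(1-\frac{\|\X\|_{2,1}}{2\sqrt s}\Big)\ge\frac1{2M}.
\]
We have $\|\p\|_2\le\frac1{2\sqrt s}+\frac1{\sqrt M}\le\frac3{2\sqrt s}$. Jensen's inequality and $p_j\ge\|\x_j\|_2/(2\sqrt s)$ give
\begin{equation}\label{ent}
\sum_jp_j\log(Mp_j)\le\log(M\|\p\|_2^2)\le\log\frac{eM}s,\qquad\sum_j\frac{\|\x_j\|_2^2}{p_j}\le2s .
\end{equation}
Let $\H$ have columns $\x_j/\sqrt{p_j}$, and put $\rho_n=\|\H^H\b_n\|_2$. Then $\sum_n\rho_n^2\le2s$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{env}
|\b_n^H\X\a|\le\sum_j|\b_n^H\x_j|\le\rho_n\qquad\text{whenever }\|\a\|_\infty\le1 .
\end{equation}

\emph{Step 2: describing the relevant rows.} Let $L=\lceil C\log(2N)\rceil$. Apply the Johnson--Lindenstrauss lemma \cite[Ch.~5]{ver} to the real and imaginary parts of the $N$ vectors $\H^H\b_n$. It gives $\bm\Gamma\in\R^{M\times L}$ such that $\W^*=\H\bm\Gamma$ satisfies $2\rho_n\le\|(\W^*)^H\b_n\|_2\le4\rho_n$ for all $n$. Summing squares gives $\|\W^*\|_F^2\le32s$.

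Fix a symmetric $\frac12$-net $U$ of the unit sphere of $\C^L$ with $|U|\le2\cdot5^{2L}$. Define
\[
\omega_n(\W)=\max_{\u\in U}\re(\b_n^H\W\u),\qquad\omega_n=\omega_n(\W^*).
\]
Since $\frac12\|\W^H\b_n\|_2\le\omega_n(\W)\le\|\W^H\b_n\|_2$, we have $\rho_n\le\omega_n$ and $\sum_n\omega_n^2\le32s$.

Apply Lemma~\ref{desc} to $\W^*$ on the ball $\|\W\|_F^2\le32s$ in $\C^{K\times L}$, with $\Psi(\W)=\frac\nu2\|\W\|_F^2$. At every level use the functionals $\ell(\W)=\re(\b_n^H\W\u)$, $(n,\u)\in\Omega\times U$. They are admissible because $\ell(\W)^2\le\nu\|\W\|_F^2$. We obtain multisets $E_k$ and points $\W_k$. Set
\[
Q_k=\{n\in\Omega:\omega_n(\W_k)>2t_k\},\qquad G=\Omega\setminus Q_0 .
\]
Since $|\omega_n(\W_k)-\omega_n|\le t_k$ on $\Omega$,
\begin{equation}\label{Q}
\{n\in\Omega:\omega_n>3t_k\}\subseteq Q_k\subseteq\{n:\omega_n>t_k\}.
\end{equation}
By the lemma, \eqref{geo} and \eqref{Q},
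\begin{equation}\label{bud1}
\sum_kt_k^2|E_k|\le32\nu s,\qquad\sum_kt_k^2|Q_k|\le43s,\qquad|Q_0|\le r,\qquad\rho_n\le3t_0\ \ (n\in G).
\end{equation}
The dictionary has played no role so far. We fix these choices once for each $\X$, so that $G=G(\X)$ is deterministic.

\emph{Step 3: describing the large measurements.} Suppose that two vectors $\a_n^+,\a_n^-$ with $\|\a_n^\pm\|_\infty\le1$ are given for each $n$. Let $\mathcal D_G$ be the set of all pairs $(\p,\X)$ with
\[
p_j\ge\frac1{2M},\qquad\sum_jp_j=1,\qquad\|\X\|_F\le1,\qquad\sum_j\frac{|\b_n^H\x_j|^2}{p_j}\le9t_0^2\ \ (n\in G).
\]
This set is compact and convex. By \eqref{bud1}, it contains the pair from Step~1. On $\mathcal D_G$ consider the nonnegative potential
\begin{equation}\label{pot}
\Psi(\p,\X)=18t_0^2\sum_jp_j\log(Mp_j)+\nu\sum_j\frac{\|\x_j\|_2^2}{p_j}.
\end{equation}

\begin{Lemma}\label{cvx}
Let $n\in G$, $\|\a\|_\infty\le1$, and $\ell(\p,\X)=\re(\b_n^H\X\a)$. Then $\Psi-\ell^2/2$ is convex on $\mathcal D_G$.
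\end{Lemma}

\begin{proof}
At a point of $\mathcal D_G$, take a direction $(\dot\p,\dot\X)$ and put $\bm v_j=\dot\x_j-\x_j\dot p_j/p_j$. The second derivative of $\Psi$ in this direction is
\[
\Psi''=18t_0^2\sum_j\frac{\dot p_j^2}{p_j}+2\nu\sum_j\frac{\|\bm v_j\|_2^2}{p_j}.
\]
Using $\|\b_n\|_2^2\le\nu$, the Cauchy--Schwarz inequality and the constraints of $\mathcal D_G$,
\[
|\ell(\dot\p,\dot\X)|\le\sum_j|\b_n^H\x_j|\frac{|\dot p_j|}{p_j}+\sqrt\nu\sum_j\|\bm v_j\|_2
\le\Big(9t_0^2\sum_j\frac{\dot p_j^2}{p_j}\Big)^{1/2}+\Big(\nu\sum_j\frac{\|\bm v_j\|_2^2}{p_j}\Big)^{1/2}.
\]
The square of the right side is at most $\Psi''$.
\end{proof}

Apply Lemma~\ref{desc} on $\mathcal D_G$ to the pair from Step~1. At level $k$ use the at most $8|Q_k|$ functionals
\begin{equation}\label{fun}
(\p,\X)\mapsto\re(\zeta\,\b_n^H\X\a_n^\pm),\qquad n\in G\cap Q_k,\quad\zeta\in\{1,-1,\mathrm i,-\mathrm i\}.
\end{equation}
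We obtain multisets $F_k$ and points $(\p_k,\X_k)$. By \eqref{ent},
\begin{equation}\label{bud2}
\sum_kt_k^2|F_k|\le36t_0^2\log(eM/s)+4\nu s .
\end{equation}
For $y\in\C$, write $[y]=\max\{|\re y|,|\im y|\}$, so that $|y|^2/2\le[y]^2\le|y|^2$. Define
\[
V_k=\{(n,\pm):n\in G\cap Q_k,\ [\b_n^H\X_k\a_n^\pm]>2t_k\}.
\]
If $n\in G$ and $[\b_n^H\X\a_n^\pm]>3t_k$, then $\omega_n>3t_k$ by \eqref{env}, so $n\in Q_k$. The approximation property in Lemma~\ref{desc} now gives
\begin{equation}\label{V}
\{(n,\pm):n\in G,\ [\b_n^H\X\a_n^\pm]>3t_k\}\subseteq V_k\subseteq\{(n,\pm):[\b_n^H\X\a_n^\pm]>t_k\}.
\end{equation}

\emph{Step 4: counting descriptions.} A \emph{record of depth $k$} is any list $(E_0,F_0,\dots,E_k,F_k)$ of the following form, whether or not it arises from some $\X$. Each $E_i$ is a finite multiset from $\Omega\times U$. The multisets $E_0,\dots,E_i$ determine $\W_i$, $Q_i$ and $G$ by the formulas above. Each $F_i$ is a finite multiset from the resulting family \eqref{fun} at level $i$. We fix the maximizers in Lemma~\ref{desc} once for the ball and once for each $\mathcal D_G$. Given the vectors $\a_n^\pm$, a record then determines $V_k$.

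For $0<\beta\le\frac12$, define the length of a record as $\sum_{i\le k}\chi_i$, where
\[
\chi_i=2+|E_i|\log(2N|U|)+|F_i|\log(1/\beta)+16\beta|Q_i| .
\]
For $0<x\le\frac12$, the sum of $x^{|E|}$ over the finite multisets $E$ from a $d$-element set is $(1-x)^{-d}\le e^{2xd}$. Summing $e^{-\chi_i}$ first over $F_i$ and then over $E_i$ thus gives at most $e^{-1}$. Therefore
\begin{equation}\label{kraft}
\sum_{\text{records}}e^{-\text{length}}\le\sum_{k\ge0}e^{-(k+1)}<1 .
\end{equation}

\subsection{Proof of Theorem \ref{main} for a Random Fourier Dictionary}

Draw all $\a_n^\pm$ independently from the row distribution, and draw independent random signs $\xi_n$. The matrices $\A$ and $\A'$ with rows $\a_n=\a_n^{\xi_n}$ and $\a_n'=\a_n^{-\xi_n}$ are independent random Fourier dictionaries.

Condition on the vectors $\a_n^\pm$. For a fixed set $V$ of pairs $(n,\pm)$, let $v$ count the $n$ with $(n,\xi_n)\in V$, and let $v'$ count the $n$ with $(n,-\xi_n)\in V$. Then $\E_\xi e^{v'/2-2v}\le1$, because each $n$ contributes a factor $1$, $\frac12(e^{1/2}+e^{-2})$ or $e^{-3/2}$. Put $u=\log(2/\epsilon)$. By Markov's inequality and \eqref{kraft}, with probability at least $1-\epsilon/2$ the set determined by every record satisfies
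\begin{equation}\label{swap}
v'\le4v+2(\text{length}+u).
\end{equation}

On this event, take any $\X\in\mathcal C$, and let $v_k,v_k'$ be the counts for its sets $V_k$. By \eqref{env} and \eqref{bud1}, its measurements on $G$ have modulus at most $3t_0$. So \eqref{geo} and \eqref{V} give
\[
\sum_kt_k^2v_k\le\frac43\|\L(\X)\|_2^2,\qquad\sum_kt_k^2v_k'\ge\frac1{72}\sum_{n\in G}|\b_n^H\X\a_n'|^2 .
\]
Multiply \eqref{swap} at depth $k$ by $t_k^2$ and sum over $k$. Note that $\sum_kt_k^2\sum_{i\le k}\chi_i=\frac43\sum_it_i^2\chi_i$ and $\log(2N|U|)\le C\log(2N)$. Inserting \eqref{bud1} and \eqref{bud2}, we find an absolute constant $C_0\ge1$ such that
\[
\sum_{n\in G(\X)}|\b_n^H\X\a_n'|^2\le384\|\L(\X)\|_2^2+C_0\Big[\beta s+\nu s\log\frac{2N}\beta+\frac sr\Big(\log\frac1\beta\,\log\frac{eM}s+u\Big)\Big].
\]
Choose $\beta=\kappa/(8C_0s)$, so that $\log(1/\beta)\le C_\kappa\log(2J)$. Condition \eqref{newF}, which also forces $J\le N$, makes the second summand at most $\kappa/4$. Hence, with probability at least $1-\epsilon/2$,
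\begin{equation}\label{ghost}
\sum_{n\in G(\X)}|\b_n^H\X\a_n'|^2\le384\|\L(\X)\|_2^2+\kappa/4\qquad\text{for all }\X\in\mathcal C .
\end{equation}

For each of the finitely many values of $\A$ that violate \eqref{goal}, select a violating $\X\in\mathcal C$. For this $\X$, the right side of \eqref{ghost} is less than $\kappa/2$. Conditionally on $\A$, the left side is a sum of independent terms in $[0,9t_0^2]$. Its mean is at least $\kappa$, by \eqref{energy} and $|Q_0|\le r$. Its variance is at most $9t_0^2$ times its mean. By Chebyshev's inequality and \eqref{newF}, it is at least $\kappa/2$ with probability at least $1-36t_0^2/\kappa\ge\frac12$. Therefore
\[
\tfrac12\Pr\big(\text{\eqref{goal} fails}\big)\le\Pr\big(\text{\eqref{ghost} fails}\big)\le\epsilon/2,
\]
and Proposition~\ref{cone} completes the proof. \qed

\section{Proof of Theorem \ref{conv}}\label{sec:p2}

With $\eta=\|\L(\X)\|_2$, the zero observation is consistent with both $\X$ and the zero matrix. So \eqref{dec} implies
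\begin{equation}\label{nec}
\|\X\|_F\le\tau\big(\sigma_J(\X)/\sqrt J+2\|\L(\X)\|_2\big)\qquad\text{for all }\X .
\end{equation}
In particular, $\L$ is injective on each support of size $J$, and $N\ge KJ$. Moreover, no random matrix $\X=\X(\A)$ can satisfy
\begin{equation}\label{bad}
\|\X\|_F\ge1,\qquad\sigma_J(\X)\le\frac{\sqrt J}{2\tau},\qquad\E\|\L(\X)\|_2^2<2\kappa .
\end{equation}
Indeed, Markov's inequality would give $\|\L(\X)\|_2<2\sqrt\kappa=1/(4\tau)$ with probability greater than $\frac12$, contradicting \eqref{nec}. We construct such an $\X$ whenever $\B$ is not spread.

We use the Garnaev--Gluskin lower bound for Gelfand widths \cite[Ch.~10]{fr}. There is $c_0\in(0,1]$ such that, for $1\le d<M'$, every subspace of $\R^{M'}$ of codimension at most $d$ contains an $\x\ne0$ with
\begin{equation}\label{gg}
\|\x\|_2\ge c_0\min\big\{1,\sqrt{\log(eM'/d)/d}\big\}\|\x\|_1 .
\end{equation}
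Set $\delta=c_0^2/(16\tau^2)$, $l=\log(eM/J)$ and $r=\delta Jl$. The assumption on $J$ ensures $\delta J\ge1$. Set $\nu=3/(\kappa J)$ in the Gaussian case and $\nu=\infty$ in the Fourier case, and let $\Omega=\{n:\|\b_n\|_2^2\le\nu\}$.

We claim that \eqref{spread} holds for all $|S|\le r$. The claim forces $r<N$. The theorem then follows with $\lambda=N/r$ and $\mu^2=\nu N/K$, because $\lambda Jl=N/\delta$ and, in the Gaussian case, $\mu^2KJ=3N/\kappa$.

Suppose the claim is false. Then there are $S$ with $|S|\le r$ and a unit vector $\h$ with $\sum_{n\in\Omega\setminus S}|\b_n^H\h|^2<\kappa$. Fix a set $T$ of $J$ columns, and put $M'=M-J\ge M/2$ and $d=\lfloor2r\rfloor$. Since $Jl\le M$, we have $1\le d\le M/8<M'$. Also $eM'/d\ge e^l/(4\delta l)\ge e^{l/2}$, so $\log(eM'/d)/d\ge1/(4\delta J)$. The equations $\a_n^T\x=0$, $n\in S$, are at most $d$ real constraints. By \eqref{gg}, they have a real solution supported off $T$ with
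\[
\|\x\|_2=1,\qquad\|\x\|_1\le2\sqrt{\delta J}/c_0=\sqrt J/(2\tau).
\]
Choose $\x$ as a measurable function of the entries of $\A$ in rows $S$ and columns $T^C$. Let $\y=\L(\h\x^T)$, and let $\y_\Omega$ be $\y$ with the entries outside $\Omega$ set to zero. Then $y_n=0$ on $S$. By independence of the rows, $\E|y_n|^2=|\b_n^H\h|^2$ off $S$. Thus
\begin{equation}\label{ysmall}
\E\|\y_\Omega\|_2^2<\kappa,\qquad\E\|\y\|_2^2\le1 .
\end{equation}

\subsection{Proof of Theorem \ref{conv} for a Random Gaussian Dictionary}

We use the columns in $T$ to cancel $\y$ on the heavy rows. Put $u_n=y_n/(J\|\b_n\|_2^2)$ for $n\notin\Omega$, and $u_n=0$ for $n\in\Omega$. For $j\in T$, let $\mathbf G_j$ be the diagonal matrix carrying the $j$-th column of $\A$. Let $\X'$ have columns $\B^H\mathbf G_j\u$ for $j\in T$, and zero columns elsewhere. With $\bm\Pi=\B\B^H$,
\[
\L(\X')=\sum_{j\in T}\mathbf G_j\bm\Pi\mathbf G_j\u .
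\]
Condition on the columns of $\A$ outside $T$, which determine $\x$, $\y$ and $\u$. The summands are then independent. Since $\Pi_{nn}=\|\b_n\|_2^2$, each has mean $(\y-\y_\Omega)/J$. For independent standard normal variables, $\E g_n^2g_ig_{i'}=0$ when $i\ne i'$, and $\E g_n^2g_i^2\le3$. So each summand has expected squared norm at most
\[
3\sum_{n,i}|\Pi_{ni}|^2|u_i|^2=3\sum_i\|\b_i\|_2^2|u_i|^2\le\frac{3\|\y\|_2^2}{J^2\nu}.
\]
By \eqref{ysmall}, the matrix $\X=\h\x^T-\X'$ obeys
\[
\E\|\L(\X)\|_2^2\le\E\|\y_\Omega\|_2^2+\frac3{J\nu}<2\kappa .
\]
Its two parts have disjoint supports, so $\|\X\|_F\ge1$ and $\sigma_J(\X)\le\|\x\|_1$. Thus $\X$ satisfies \eqref{bad}, a contradiction. \qed

\subsection{Proof of Theorem \ref{conv} for a Random Fourier Dictionary}

Here $\Omega$ contains every row. By \eqref{ysmall}, $\X=\h\x^T$ itself satisfies \eqref{bad}, a contradiction. \qed

\section{Examples}\label{sec:ex}

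In this section the failure probability and the stability constant $\tau$ are fixed, and lower bounds refer to the range of $J$ in Theorem~\ref{conv}.

\subsection{The Low-Pass Subspace}

Let $\B$ consist of the first $K$ columns of the unitary $N\times N$ DFT matrix, as in the simulations of \cite{xwt}. Then $\mu_{\max}=1$. Index the rows by $-N/2<n\le N/2$, and let all entries of $\h$ equal $K^{-1/2}$. The Dirichlet kernel bound gives $|\b_n^H\h|^2\le N/(4Kn^2)$ for $n\ne0$. There are at most $5N/(\kappa K)$ rows with $|n|\le\lceil N/(\kappa K)\rceil$, and deleting them leaves energy at most $\kappa/2$. Spreadness therefore requires $\lambda\ge\kappa K/5$.

By Theorem~\ref{conv}, both dictionaries need $N\gtrsim KJ\log(eM/J)$. For a Gaussian dictionary and $K\le M$, Theorem~\ref{main} attains this order. Thus the leading term of the Gaussian bound in Corollary~\ref{cor} cannot be improved.

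\subsection{Generic and Sidon Subspaces}

Let $\B=\bm\Gamma(\bm\Gamma^T\bm\Gamma)^{-1/2}$, where $\bm\Gamma$ is an $N\times K$ standard Gaussian matrix and $K\le\delta N$ for a small absolute constant $\delta$. We use the usual singular value bounds \cite[Ch.~9]{fr} and a union bound over row sets. With probability at least $1-2e^{-cN}$, the least singular value of $\bm\Gamma$ is at least $\sqrt N/2$, and every submatrix with at most $2\delta N$ rows has norm at most $\sqrt{N/8}$. The corresponding submatrices of $\B$ have squared norm at most $\frac12$. At most $\delta N$ rows have $\|\b_n\|_2^2>K/(\delta N)$. Hence $\B$ is $(\delta^{-1/2},\delta^{-1},\frac12)$-spread.

For an explicit example, take $K$ columns of the unitary DFT matrix whose frequencies form a Sidon set modulo $N$. This means that $f_1+f_2\equiv f_3+f_4$ has only trivial solutions in the set. Expanding the fourth power gives $\|\B\h\|_4^4\le2/N$ for unit $\h$. So $\sum_{n\in S}|\b_n^H\h|^2\le\sqrt{2|S|/N}$, and $\B$ is $(1,8,\frac12)$-spread.

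In both cases, the Gaussian sample complexity is exactly of order
\[
KJ+J\log(eM/J),
\]
and $N\gtrsim KJ\log(2N)+J\log(2J)\log(eM/J)$ suffices for a Fourier dictionary. The Sidon and low-pass subspaces have the same coherence, so no bound in terms of $\mu_{\max}$ can distinguish them.

The additive Gaussian rate also cannot come from a block RIP for $\L$. Every $\B$ has a row with $\|\b_n\|_2^2\ge K/N$. Let $T$ index the $J$ entries of $\a_n$ of largest modulus, and let $\X$ be $\b_n(\a_n)_T^T$ scaled to unit norm. Then $\|\L(\X)\|_2^2\ge(K/N)\|(\a_n)_T\|_2^2$, and $\|(\a_n)_T\|_2^2$ is typically of order $J\log(eM/J)$. The RIP therefore requires $N\gtrsim KJ\log(eM/J)$ for every subspace.

\section{Conclusion}\label{sec:con}

A single random dictionary allows $\ell_{2,1}$ minimization to demodulate all sparse signals with constant noise amplification. The coherence of the subspace sets the cost of estimating the waveforms, its robustness to erasures sets the cost of finding the support, and the two costs add. For Gaussian dictionaries and $J\gtrsim\log(2K)$, this description is sharp up to constants for every subspace. Two questions are not settled here: whether the term $\mu^2K\log K$ is ever needed when $J<\log K$ and $K\le M$, and which logarithms in \eqref{newF} are necessary for the DFT.

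\end{document}
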